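\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setenumerate{wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Kernel Ridge Regression Inference without Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Singh and Vijaykumar that bootstrap confidence sets for kernel ridge regression are valid, sharp, and nearly minimax. Given the regressors, the estimation error is exactly a bias plus a sum of independent vectors, and only its norm matters. Under polynomial spectral decay, moment bounds finish the proof, for every polynomial tolerance. Under exponential decay, it suffices to estimate one scalar characteristic function. We recover every claim of the theorem under its original assumptions, except that the validity tolerance stated for exponential decay needs an additional bias term. We prove that the statement is false without this term.
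\end{abstract}

\section{Introduction and related work}

We revisit inference for kernel ridge regression (KRR). \citet{SV}, henceforth SV, center a Hilbert norm ball at the KRR estimate and choose its radius by a multiplier bootstrap. Their main result, Theorem~1 in the July 2026 version, says that this ball covers the regression function, cannot be made appreciably smaller, and shrinks at almost the minimax rate. Since the result places no conditions on eigenfunctions, it accommodates regressors such as rankings.

SV reach this conclusion through strong approximation. They linearize the estimator, truncate the spectrum, and couple the linear term to a Gaussian element by the Wasserstein bound of \citet{EMZ}. A second coupling handles an infeasible bootstrap, using perturbation of matrix square roots and the conditional Strassen theorem of \citet{MP}. They then compare the feasible and infeasible bootstraps, and pass from couplings to coverage by Gaussian concentration and the anti-concentration theorem of \citet{GNSU}.

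Our primary contribution is a proof that needs neither the couplings nor these imported results. We condition on the regressors, so the estimator is already linear in the noise. We then compare two real numbers: the squared norm of the error and its bootstrap quantile. Under polynomial decay, both concentrate around the same trace, and no Gaussian approximation is required. Under exponential decay, we compare them by Fourier inversion on the real line. Beyond textbook facts, the only inputs are the classical inequalities of Rosenthal, Whittle, and Esseen.

The direct argument is also more accurate. Under exponential decay, SV state a coverage tolerance of nearly $(n\lambda)^{-1}$, where $n$ is the sample size and $\lambda$ is the regularization. Their coupling bounds do not reach this order. We attain it for sharpness, and for validity up to a bias term that we show to be unavoidable. Remark~\ref{rem:compare} gives the exact comparison.

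The individual devices are borrowed. Our perturbation of the empirical covariance is standard for KRR \citep{CDV} and also appears in SV. Concentration of a quadratic loss underlies the confidence balls of \citet{Li} and \citet{RV}. \citet{Pouzo} and \citet{Zhilova} analyze the bootstrap for Euclidean norms by moment matching, the former through Lindeberg's method. Linearizing a bootstrap quantile is the usual first step toward a coverage expansion \citep{Hall,Koike}, and \citet{GNSU} compare Gaussian balls by Fourier inversion. The improved accuracy on centered balls goes back to \citet{Esseen}, and our treatment of high frequencies is the symmetrization of \citet{Gotze}; see also \citet{BG}. We prove the versions that we need.

Other recent work concerns different estimators or general limit theory. \citet{Giessing} treats a bias-corrected KRR estimator, \citet{LSV} carry the coupling method to instrumental variables, and \citet{CCL} study kernel gradient flow under an embedding condition. \citet{CD} and \citet{NSSU} bound the error of Gaussian approximation over balls. We use none of these results, and we know of no earlier proof of SV's theorem besides theirs.

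Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the theorem and derives it from four propositions. Section~\ref{sec:discussion} discusses the scope of the method. The appendix proves the propositions.

\section{Model and assumptions}\label{sec:model}

We write $u\otimes v^*$ for the operator $h\mapsto\bk{v}{h}u$, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms. Positive constants $c$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, may depend on the fixed model and on fixed exponents, but not on $n$. We take $n$ large throughout.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $U=\Ot(u)$ if, for every $\eta>0$, $|U|\le n^{\eta}u$ w.o.p. By Markov's inequality, this holds whenever $\E|U|^p\lesssim u^p$ for every $p\geq2$.

\subsection{Previous work: The estimator and its bootstrap}

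The data $D=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d., with regressors in a Polish space. Write $Y_i=f_0(X_i)+\ep_i$, where $\E(\ep_i|X_i)=0$. A kernel $k$ generates a separable reproducing kernel Hilbert space $H$, in which $f(x)=\bk{f}{k_x}$ for $k_x=k(x,\cdot)$. Define
\[
T=\E(k_X\otimes k_X^*),\qquad \hat T=\frac1n\sum_i k_{X_i}\otimes k_{X_i}^*.
\]
Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $T$, with $H$-orthonormal eigenvectors $e_s$. The KRR estimator and SV's bootstrap are
\[
\hat f=(\hat T+\lambda)^{-1}\frac1n\sum_iY_ik_{X_i},\qquad
\mathfrak B=(\hat T+\lambda)^{-1}\frac1{\sqrt n}\sum_iq_i\hat\ep_ik_{X_i}.
\]
Here $\hat\ep_i=Y_i-\hat f(X_i)$, and $q\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/n)$ is independent of $D$. Fix $\alpha\in(0,1)$, and let $\hat t_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathfrak B\|$ given $D$. For an incremental factor $\delta\ge0$, the confidence set is
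\[
\hat C_\alpha=\{f\in H:\|f-\hat f\|\le(1+\delta)n^{-1/2}\hat t_\alpha\}.
\]

\subsection{Goal: Validity and sharpness}

\begin{definition}[SV]
The set $\hat C_\alpha$ is \emph{$u$-valid} if $\PP(f_0\in\hat C_\alpha)\ge1-\alpha-u$. It is \emph{$(\delta',u)$-sharp} if $\PP\{f_0\in\delta'\hat f+(1-\delta')\hat C_\alpha\}\le1-\alpha+u$.
\end{definition}

We work under the assumptions of SV's theorem.

\begin{assumption}[Boundedness]\label{as:bounded}
For positive constants $\kappa,\bar\sigma,\underline\sigma$, we have $k(x,x)\le\kappa^2$ for all $x$. Almost surely, $|\ep_i|\le\bar\sigma$ and $\sigma_i^2:=\E(\ep_i^2|X_i)\ge\underline\sigma^2$.
\end{assumption}

\begin{assumption}[Spectral decay]\label{as:decay}
The decay is either polynomial, $\nu_s\asymp s^{-\beta}$ with $\beta>1$, or exponential, $\nu_s\asymp\exp(-\theta s^\gamma)$ with $\theta>0$ and $\gamma\in(0,1)$.
\end{assumption}

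\begin{assumption}[Source condition]\label{as:source}
For some $r\in(1,3]$ and $w\in H$, $f_0=T^{(r-1)/2}w$.
\end{assumption}

The last assumption is SV's condition $\sum_sf_s^2\nu_s^{-r}<\infty$, where $f_s$ are the coefficients of $f_0$ in the $L^2$-orthonormal system $\nu_s^{-1/2}e_s$.

\subsection{Tools: Three classical inequalities}

Fix $p\ge2$. For independent centered elements $\zeta_i$ of a separable Hilbert space, Rosenthal's inequality \citep[see][]{Pinelis} states that, with a constant depending only on $p$,
\begin{equation}\label{eq:rosenthal}
\E\Big\|\sum_i\zeta_i\Big\|^p\lesssim\Big(\sum_i\E\|\zeta_i\|^2\Big)^{p/2}+\sum_i\E\|\zeta_i\|^p.
\end{equation}
Now let $z_i$ be independent centered scalars with $\E|z_i|^{2p}\lesssim1$. For nonrandom vectors $h_i$ and a nonrandom matrix $G$,
\begin{equation}\label{eq:moments}
\E\Big\|\sum_iz_ih_i\Big\|^p\lesssim\Big(\sum_i\|h_i\|^2\Big)^{p/2},\qquad
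\E\big|z^\top Gz-\E(z^\top Gz)\big|^p\lesssim\|G\|_{\HS}^p.
\end{equation}
The first bound follows from \eqref{eq:rosenthal}, and the second is due to \citet{Whittle}.

Finally, let real variables $Q,Q'$ have characteristic functions $\psi,\phi$, and let $Q'$ have a density bounded by $M$. Esseen's inequality \citep[Chapter V]{Petrov} states that, with a universal constant and for any $t_0>0$,
\begin{equation}\label{eq:esseen}
\sup_x|\PP(Q\le x)-\PP(Q'\le x)|\lesssim\int_{-t_0}^{t_0}\frac{|\psi(t)-\phi(t)|}{|t|}\,\mathrm dt+\frac M{t_0}.
\end{equation}

\section{Confidence sets given the regressors}\label{sec:main}

\subsection{Main result: Validity, sharpness, and the role of bias}

\begin{theorem}[Nearly minimax confidence sets]\label{thm:main}
Let Assumptions~\ref{as:bounded}--\ref{as:source} hold.
\begin{enumerate}[label=(\alph*)]
\item For polynomial decay, fix $0<\epsilon<\beta^2(r-1)/(\beta+1)$ and set
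\[
\delta=1/\log n,\qquad\lambda\asymp n^{-(\beta+\epsilon)/(r\beta+1)},\qquad\rho=\frac{\beta(r-1)}{2(r\beta+1)}.
\]
For every $\xi>0$, the set $\hat C_\alpha$ is $O(n^{-\xi})$-valid and $\{2/\log n,O(n^{-\xi})\}$-sharp. Its radius is at most $n^{-\rho+\epsilon}$ w.o.p.

\item For exponential decay, fix $0<\epsilon<r-1$ and set
\[
\delta=0,\qquad\lambda\asymp n^{-(1+\epsilon)/r},\qquad\rho=\frac{r-1}{2r},\qquad\xi_0=1-\frac{1+\epsilon}r.
\]
For every $\xi\in(0,\xi_0)$, the set $\hat C_\alpha$ is $O(n^{-\xi}+n^{-\epsilon})$-valid and $\{0,O(n^{-\xi})\}$-sharp. Hence its coverage tends to $1-\alpha$. Its radius is at most $n^{-\rho+\epsilon}$ w.o.p.

\item The term $n^{-\epsilon}$ in (b) is necessary. If $\epsilon<\xi_0$ and $w=\sum_ss^{-1}e_s$, then
\[
\PP(f_0\in\hat C_\alpha)=1-\alpha-n^{-\epsilon+o(1)}.
\]
\end{enumerate}
\end{theorem}

Since $|f(x)|\le\kappa\|f\|$, the uniform band $\hat f(x)\pm\kappa(1+\delta)n^{-1/2}\hat t_\alpha$ inherits the validity statements.

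\begin{remark}[Comparison with the original statement]\label{rem:compare}
SV take $\epsilon$ small. They state (a) for $\xi<1/(\beta+1)$, a restriction that we remove. They state (b) for all $\xi<\xi_0$ without the term $n^{-\epsilon}$. Our version coincides with theirs when $\xi\le\epsilon$, and so for their whole range when $\epsilon\ge(r-1)/(r+1)$. In the remaining case $\epsilon<\xi<\xi_0$, part (c) disproves their validity claim, for every kernel, regressor distribution, and noise distribution covered by (b).

The correction gives up nothing that the coupling argument establishes. Inserting the rates of SV's Table~1 into their Proposition~2 yields the tolerance $n^{-\epsilon/2}+(n\lambda)^{-1/4}$ up to logarithms. Part (b) yields $n^{-\epsilon}+(n\lambda)^{-1+o(1)}$.
\end{remark}

\subsection{This work: An exact decomposition}

Let $N=n\lambda$, $R=\lambda(T+\lambda)^{-1}$, and $\hat R=\lambda(\hat T+\lambda)^{-1}$. Substituting $Y_i=\bk{f_0}{k_{X_i}}+\ep_i$ into $\hat f$ gives
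\[
W:=\sqrt N(\hat f-f_0)=\underbrace{\sum_i\ep_ia_i}_{\text{noise }S}+\underbrace{b}_{\text{bias}},\qquad
a_i=\frac{\hat Rk_{X_i}}{\sqrt N},\qquad b=-\sqrt N\hat Rf_0.
\]
There is no remainder, and $a_i$ and $b$ depend only on the regressors. The same vectors appear in the bootstrap, since $\sqrt\lambda\,\mathfrak B=\sum_iq_i\hat\ep_ia_i$. Put $P_i=a_i\otimes a_i^*$ and $\hat S=\sum_i\hat\ep_ia_i$. The covariance of $S$ given the regressors, and that of $\sqrt\lambda\,\mathfrak B$ given $D$, are
\[
\Sigma=\sum_i\sigma_i^2P_i,\qquad\hat\Sigma=\sum_i\hat\ep_i^2P_i-\frac1n\hat S\otimes\hat S^*.
\]
Thus $\hat\tau=\lambda\hat t_\alpha^2$ is the $(1-\alpha)$-quantile of $\|\mathcal N(0,\hat\Sigma)\|^2$, and
\[
f_0\in\hat C_\alpha\iff\|W\|\le(1+\delta)\sqrt{\hat\tau}.
\]

The problem behaves like one with $N$ observations in dimension
\[
d=\tr(R-R^2)=\sum_s\frac{\lambda\nu_s}{(\nu_s+\lambda)^2}.
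\]
The next result makes this precise. From here on, $\lambda$ is as in Theorem~\ref{thm:main}.

\begin{proposition}[Regular designs]\label{prop:design}
We have $d\asymp\lambda^{-1/\beta}$ under polynomial decay and $1\lesssim d\lesssim(\log n)^{1/\gamma}$ under exponential decay. In both cases,
\begin{equation}\label{eq:rates}
d/N\lesssim n^{-c},\qquad d/N\lesssim n^{-2\rho+\epsilon},\qquad n\lambda^r/d\lesssim n^{-c}.
\end{equation}
There are integers $m\to\infty$ and an event $\mathcal E$, determined by the regressors and holding w.o.p., on which:
\begin{enumerate}[label=(\roman*)]
\item $\|a_i\|^2\le\kappa^2/N$ for all $i$, $\|\Sigma\|_{\op}\lesssim1$, and $\tr\Sigma\asymp\sum_i\|a_i\|^2\asymp d$;
\item at least $m$ eigenvalues of $\Sigma$ exceed a constant $c>0$;
\item $\|b\|^2\asymp N\|Rf_0\|^2\lesssim n\lambda^r$.
\end{enumerate}
\end{proposition}

Outside the proof of this proposition, \emph{we condition on regressors in $\mathcal E$}. All bounds are uniform over such regressors, so averaging over them costs only $\PP(\mathcal E^c)$. The $\ep_i$ are now independent and centered, with variances $\sigma_i^2$.

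We regard $\Sigma$ and $\hat\Sigma$ as operators on the finite dimensional space $V=\operatorname{span}(a_1,\dots,a_n,b)$. To track traces, we equip the self-adjoint operators on $V$ with the Hilbert norm
\[
\|\Delta\|_+=\{\|\Delta\|_{\HS}^2+(\tr\Delta)^2\}^{1/2}.
\]

\begin{proposition}[Bootstrap covariance]\label{prop:cov}
Let $\Delta_0=\sum_i(\ep_i^2-\sigma_i^2)P_i$. Then
\[
\|\Delta_0\|_+=\Ot(\sqrt{d/N}),\qquad\|\hat\Sigma-\Sigma-\Delta_0\|_+=\Ot(d^2/N).
\]
\end{proposition}

\subsection{Concentration handles polynomial decay}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), and of the radius bound in (b)]
The variable $\|\mathcal N(0,\hat\Sigma)\|^2$ has mean $\tr\hat\Sigma$ and variance $2\|\hat\Sigma\|_{\HS}^2$. Chebyshev's inequality therefore gives $|\hat\tau-\tr\hat\Sigma|\lesssim\|\hat\Sigma\|_{\HS}$. Since $\|\Sigma\|_{\HS}^2\le\|\Sigma\|_{\op}\tr\Sigma\lesssim d$, Proposition~\ref{prop:cov} yields
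\[
\hat\tau=\tr\Sigma+\Ot(\sqrt d+d^2/N).
\]
Under either type of decay, the radius $(1+\delta)\sqrt{\hat\tau/N}$ is thus $\Ot(\sqrt{d/N})$. By \eqref{eq:rates}, it is at most $n^{-\rho+\epsilon}$ w.o.p.

Next, $\|S\|^2=\ep^\top G\ep$ for $G_{ij}=\bk{a_i}{a_j}$, and $\|G\|_{\HS}\asymp\|\Sigma\|_{\HS}$. By \eqref{eq:moments},
\[
\|S\|^2=\tr\Sigma+\Ot(\sqrt d).
\]
Under polynomial decay, each of $1/d$, $d/N$, and $\|b\|^2/d$ is $O(n^{-c})$. The two displays and $\tr\Sigma\asymp d$ then give
\[
\|W\|/\sqrt{\hat\tau}=1+O(n^{-c})\quad\text{w.o.p.}
\]
As $\delta=1/\log n$, this ratio lies in $(1-\delta,1+\delta)$ w.o.p. On that event, $\hat C_\alpha$ contains $f_0$. Its contraction by the factor $1-2\delta$ does not, because $(1-2\delta)(1+\delta)\le1-\delta$.
\end{proof}

\subsection{Fourier inversion handles exponential decay}

Assume now that the decay is exponential. Then $d=\Ot(1)$, $N\asymp n^{\xi_0}$, and $\|b\|^2\lesssim n^{-\epsilon}$.

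Let $F_{\Gamma,b}$ be the distribution function of $\|\mathcal N(b,\Gamma)\|^2$, and abbreviate $F_\Gamma=F_{\Gamma,0}$. Define the ideal critical value $\tau$ by $F_\Sigma(\tau)=1-\alpha$, and let $p_0=F_\Sigma'(\tau)$. We first describe how a Gaussian probability responds to changes in the threshold, covariance, and mean.

\begin{proposition}[Gaussian balls]\label{prop:gauss}
The law $F_{\Sigma,b}$ has a density bounded by a constant, and $d^{-1/2}\lesssim p_0\lesssim1$. There is a real linear functional $\ell$, determined by $\Sigma$, with
\[
|\ell(\Delta)|\lesssim d\|\Delta\|_+,\qquad\ell(e\otimes e^*)=\{1+o(1)\}\|e\|^2\quad\text{uniformly in }e\in V,
\]
and with the following property. If $h\in\R$, $\Sigma+\Delta\succeq0$, and $\|\Delta\|_+$ is below a small constant, then
\begin{align}
F_{\Sigma+\Delta}(\tau+h)&=1-\alpha+p_0\{h-\ell(\Delta)\}+O\{d(h^2+\|\Delta\|_+^2)\},\label{eq:covshift}\\
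F_{\Sigma,b}(\tau)&=1-\alpha-p_0\,\ell(b\otimes b^*)+O(\|b\|^4).\label{eq:meanshift}
\end{align}
\end{proposition}

By \eqref{eq:covshift}, the leading fluctuation of the bootstrap critical value will be
\[
L=\ell(\Delta_0)=\sum_i\ell_i(\ep_i^2-\sigma_i^2),\qquad\ell_i=\ell(P_i)=O(\|a_i\|^2).
\]
We move this sum to the other side of the coverage inequality, where it is harmless.

\begin{proposition}[Scalar Gaussian approximation]\label{prop:clt}
\[
\sup_x\big|\PP(\|W\|^2-L\le x)-F_{\Sigma,b}(x)\big|=\Ot\big(N^{-1}+\|b\|N^{-1/2}\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\Delta=\hat\Sigma-\Sigma$. By Proposition~\ref{prop:cov}, $\|\Delta\|_+=\Ot(N^{-1/2})$ and $\ell(\Delta)=L+\Ot(1/N)$. Fix $\eta\in(0,\xi_0/2)$, and take $h_\pm=\ell(\Delta)\pm n^\eta/N$ in \eqref{eq:covshift}. This gives
\[
F_{\hat\Sigma}(\tau+h_\pm)=1-\alpha\pm p_0n^\eta/N+\Ot(1/N).
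\]
Since $1/p_0=\Ot(1)$, the quantile $\hat\tau$ lies between $\tau+h_-$ and $\tau+h_+$ w.o.p. As $\eta$ is arbitrary,
\[
\hat\tau=\tau+L+\Ot(1/N).
\]
Proposition~\ref{prop:clt} and the bound on the density of $F_{\Sigma,b}$ now imply
\[
\PP(\|W\|^2\le\hat\tau)=F_{\Sigma,b}(\tau)+\Ot(N^{-1}+\|b\|N^{-1/2}).
\]
Apply \eqref{eq:meanshift} and the inequality $n^{\eta/3}\|b\|N^{-1/2}\le n^{-\eta/3}\|b\|^2+n^\eta/N$. Both $n^{-\eta/3}$ and $\|b\|^2$ are $o(p_0)$. Hence, for every $\eta>0$ and uniformly on $\mathcal E$,
\begin{equation}\label{eq:coverage}
\PP(f_0\in\hat C_\alpha\mid X_1,\dots,X_n)=1-\alpha-\{1+o(1)\}\,p_0\|b\|^2+O(n^{\eta-\xi_0}).
\end{equation}
Because $0\le p_0\|b\|^2\lesssim n^{-\epsilon}$, taking $\eta=\xi_0-\xi$ and averaging proves (b).

For (c), take $s=\lceil\{\log(1/\lambda)/\theta\}^{1/\gamma}\rceil$, so that $\nu_s\asymp\lambda$. Proposition~\ref{prop:design}(iii) gives
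\[
\|b\|^2\gtrsim N\bk{Rf_0}{e_s}^2\asymp n\lambda^r/s^2.
\]
Both $s$ and $1/p_0$ are bounded by powers of $\log n$, so $p_0\|b\|^2=n^{-\epsilon+o(1)}$ uniformly on $\mathcal E$. Now average \eqref{eq:coverage} with $\eta<\xi_0-\epsilon$.
\end{proof}

\section{Discussion: What the scalar argument shows}\label{sec:discussion}

The two spectral regimes work for different reasons. Under polynomial decay, the incremental factor exceeds all random fluctuation. Coverage tends to one, and that of the contracted ball tends to zero, whatever the level $\alpha$. Under exponential decay, the bootstrap does calibrate the level, and \eqref{eq:coverage} identifies squared bias as the source of any undercoverage beyond order $(n\lambda)^{-1+o(1)}$.

Our argument relies on the confidence set being a Hilbert ball and on the bias being small. SV's couplings also apply to other continuous functionals and to mis-specified models. Those results are separate from their main theorem, and we do not reprove them.

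\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

Appendix~\ref{app:moments} contains the proofs of Propositions~\ref{prop:design} and~\ref{prop:cov}, which complete the polynomial case. Appendices~\ref{app:gauss} and~\ref{app:clt} contain the proofs of Propositions~\ref{prop:gauss} and~\ref{prop:clt}.

\section{Moment bounds}\label{app:moments}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We compute with $R$, then transfer the results to $\hat R$.
\begin{enumerate}
\item \emph{Spectrum.} Note that $d\le\sum_s\min(1,\nu_s/\lambda)$.

Under polynomial decay, put $s_\lambda=\lambda^{-1/\beta}$. Splitting the sum at $s_\lambda$ gives $d\lesssim s_\lambda$. Every integer $s\in[s_\lambda,2s_\lambda]$ has $\nu_s\asymp\lambda$.

Under exponential decay, put $s_\lambda=\{\log(1/\lambda)/\theta\}^{1/\gamma}$. For $s\ge2^{1/\gamma}s_\lambda$ we have $\nu_s/\lambda\lesssim\exp(-\theta s^\gamma/2)$, so again $d\lesssim s_\lambda$. Every integer $s\in[s_\lambda,s_\lambda+s_\lambda^{1-\gamma}]$ has $0\le s^\gamma-s_\lambda^\gamma\le\gamma$, and hence $\nu_s\asymp\lambda$.

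In either case, let $m\to\infty$ count the integers in the stated interval. Then $R-R^2$ has $m$ eigenvalues above a positive constant, and $d\gtrsim m$. This proves the bounds on $d$. Substituting $\lambda$ gives \eqref{eq:rates}, because
\[
\begin{array}{lll}
d/N\asymp n^{-2\rho+\epsilon(\beta+1)/\{\beta(r\beta+1)\}},&\quad n\lambda^r/d\asymp n^{-\epsilon/\beta}&\quad\text{(polynomial)},\\[2pt]
d/N\asymp d\,n^{-2\rho+\epsilon/r},&\quad n\lambda^r/d\lesssim n^{-\epsilon}&\quad\text{(exponential)}.
\end{array}
\]
The exponents on the left are negative for the permitted values of $\epsilon$.

\item \emph{The event.} Let
\[
E=\lambda^{-1}R(\hat T-T),\qquad\zeta_i=N^{-1}(Rk_{X_i})\otimes k_{X_i}^*,\qquad y_i=N^{-1}\|Rk_{X_i}\|^2.
\]
Then $E=\sum_i(\zeta_i-\E\zeta_i)$ and $\sum_i\E y_i=\lambda^{-1}\tr(RTR)=d$. Both $\|\zeta_i\|_{\HS}$ and $y_i$ are at most $\kappa^2/N$, and both have square at most $\kappa^2y_i/N$. By \eqref{eq:rosenthal},
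\[
\|E\|_{\HS}+\Big|\sum_iy_i-d\Big|=\Ot(\sqrt{d/N}).
\]
Let $\mathcal E$ be the event that the left side is at most $1/\log n$. It holds w.o.p.\ by \eqref{eq:rates}.

\item \emph{Transfer.} The resolvent identity reads $R=(I+E)\hat R$. On $\mathcal E$, it follows that $\|\hat Rh\|\asymp\|Rh\|$ for all $h$, and that $\|\hat R-R\|_{\op}\le1/\log n$. Also,
\[
\sum_iP_i=\lambda^{-1}\hat R\hat T\hat R=\hat R-\hat R^2,\qquad
\underline\sigma^2\sum_iP_i\preceq\Sigma\preceq\bar\sigma^2\sum_iP_i.
\]
Claim (i) follows from $0\preceq\hat R\preceq I$ and $\|a_i\|^2\asymp y_i$. Claim (ii) follows from step~1 and Weyl's eigenvalue inequality, since $\hat R-\hat R^2$ is within $3/\log n$ of $R-R^2$ in operator norm.

For (iii), $\|b\|^2=N\|\hat Rf_0\|^2\asymp N\|Rf_0\|^2$. With $u=(r-1)/2\in(0,1]$, the inequality $\lambda^{1-u}\nu^u\le\nu+\lambda$ gives $\|RT^uw\|\le\lambda^u\|w\|$. Hence $N\|Rf_0\|^2\le n\lambda^r\|w\|^2$.\qedhere
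\end{enumerate}
\end{proof}

We record three consequences of the definitions and claim (i):
\begin{equation}\label{eq:sums}
\|P_i\|_+=\sqrt2\|a_i\|^2,\qquad\sum_i\|a_i\|^3\lesssim d/\sqrt N,\qquad\sum_i\|a_i\|^4\lesssim d/N.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The bound on $\Delta_0$ follows from \eqref{eq:moments} and \eqref{eq:sums}. By \eqref{eq:moments} and $\|b\|^2\lesssim d$, both $\|S\|$ and $\|W\|$ are $\Ot(\sqrt d)$. Write $\hat\ep_i=\ep_i-u_i$, where $u_i=N^{-1/2}\bk{k_{X_i}}{W}$. Then $\max_iu_i^2=\Ot(d/N)$, and
\[
\hat\Sigma-\Sigma-\Delta_0=\sum_iu_i^2P_i-2\sum_i\ep_iu_iP_i-\frac1n\hat S\otimes\hat S^*.
\]
The first term has norm $\Ot(d^2/N)$. So does the third, because the Cauchy--Schwarz inequality gives
\[
\frac1n\|\hat S\|^2\le\frac2n\|S\|^2+2\max_iu_i^2\sum_i\|a_i\|^2.
\]
For the middle term, write $\sum_i\ep_iu_iP_i=N^{-1/2}(\sum_i\ep_iM_i)W$, where $M_i$ is the nonrandom rank one map $h\mapsto\bk{k_{X_i}}{h}P_i$. With the norm $\|\cdot\|_+$ on its range, $\|M_i\|_{\HS}\le\sqrt2\kappa\|a_i\|^2$. By \eqref{eq:moments} and \eqref{eq:sums}, $\|\sum_i\ep_iM_i\|_{\HS}=\Ot(\sqrt{d/N})$. The middle term therefore has norm $\Ot(d/N)$.
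\end{proof}

\section{Gaussian balls}\label{app:gauss}

\paragraph{Notation.} If $\Gamma\succeq0$ has eigenvalues $\mu_j$, the characteristic functions of $F_\Gamma$ and $F_{\Gamma,b}$ are
\[
\phi_\Gamma(t)=\prod_j(1-2\ii t\mu_j)^{-1/2},\qquad
\phi_{\Gamma,b}(t)=\phi_\Gamma(t)\exp\big[\ii t\tr\{(I-2\ii t\Gamma)^{-1}(b\otimes b^*)\}\big].
\]
The exponent has nonpositive real part and modulus at most $|t|\|b\|^2$. Whenever $m$ eigenvalues of $\Gamma$ exceed a positive constant,
\begin{equation}\label{eq:decay}
|\phi_{\Gamma,b}(t)|\le|\phi_\Gamma(t)|\le(1+ct^2)^{-m/4}.
\end{equation}
For two such laws $F_0,F_1$, with characteristic functions $\phi_0,\phi_1$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
F_1(x_1)-F_0(x_0)=\frac1{2\pi}\int\frac{e^{-\ii tx_0}\phi_0(t)-e^{-\ii tx_1}\phi_1(t)}{\ii t}\,\mathrm dt.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
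The density bound follows from \eqref{eq:decay}. We have the first formula below, and we define $\ell$ by the second:
\begin{equation}\label{eq:ell}
p_0=\frac1{2\pi}\int e^{-\ii t\tau}\phi_\Sigma(t)\,\mathrm dt,\qquad
p_0\,\ell(\Delta)=\frac1{2\pi}\int e^{-\ii t\tau}\phi_\Sigma(t)\tr\{(I-2\ii t\Sigma)^{-1}\Delta\}\,\mathrm dt.
\end{equation}
The integrals are real, since replacing $t$ by $-t$ conjugates the integrands.
\begin{enumerate}
\item \emph{Coefficients.} Let $\mu_j$ be the eigenvalues of $\Sigma$, and put $v=\sqrt2\|\Sigma\|_{\HS}$. Then $\sqrt m\lesssim v\lesssim\sqrt d$, so $\max_j\mu_j/v\to0$. For independent standard normals $g_j$, Lyapunov's theorem shows that $\sum_j\mu_j(g_j^2-1)/v$ tends to $\mathcal N(0,1)$ in law. Therefore $(\tau-\tr\Sigma)/v$ tends to the standard normal $(1-\alpha)$-quantile $z$, and for each $t$,
\[
e^{-\ii t\tau/v}\phi_\Sigma(t/v)\to e^{-\ii tz-t^2/2}.
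\]
The weights $w_j=2\mu_j^2/v^2$ sum to one and are eventually at most $1/4$. Bernoulli's inequality $(1+t^2/2)^{4w_j}\le1+2t^2w_j$ then gives
\[
|\phi_\Sigma(t/v)|=\prod_j(1+2t^2w_j)^{-1/4}\le(1+t^2/2)^{-1}.
\]
Moreover, $(I-2\ii t\Sigma/v)^{-1}$ has norm at most one and is within $o(1)$ of $I$. Replace $t$ by $t/v$ in \eqref{eq:ell} and apply dominated convergence. For unit vectors $e$, both $vp_0$ and $vp_0\ell(e\otimes e^*)$ tend to $(2\pi)^{-1/2}e^{-z^2/2}$. This holds along every sequence of regressors in $\mathcal E$ and unit vectors, so it holds uniformly. Thus $p_0\asymp1/v$ and $\ell(e\otimes e^*)\to1$.

\item \emph{Covariance and threshold.} For $u\in[0,1]$, put
\[
\Gamma_u=\Sigma+u\Delta,\qquad M_u=(I-2\ii t\Gamma_u)^{-1},\qquad\chi(u)=e^{-\ii t(\tau+uh)}\phi_{\Gamma_u}(t).
\]
By Weyl's inequality, \eqref{eq:decay} applies to each $\Gamma_u$. Differentiation in $u$ gives
\[
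\chi'=\ii t\{\tr(M_u\Delta)-h\}\chi,\qquad
\chi''=-t^2\big[\{\tr(M_u\Delta)-h\}^2+2\tr\{(M_u\Delta)^2\}\big]\chi.
\]
Since $\|M_u\|_{\op}\le1$ and $M_u=I+2\ii t\Gamma_uM_u$,
\[
|\tr(M_u\Delta)|\le|\tr\Delta|+2|t|\|\Gamma_u\|_{\HS}\|\Delta\|_{\HS}\lesssim\sqrt d\,(1+|t|)\|\Delta\|_+.
\]
Together with \eqref{eq:ell} and $p_0\gtrsim d^{-1/2}$, this proves $|\ell(\Delta)|\lesssim d\|\Delta\|_+$. Using also $|\tr\{(M_u\Delta)^2\}|\le\|\Delta\|_{\HS}^2$, we obtain
\[
|\chi(1)-\chi(0)-\chi'(0)|\lesssim d(h^2+\|\Delta\|_+^2)\,t^2(1+t^2)(1+ct^2)^{-m/4}.
\]
Substitution into \eqref{eq:inversion} proves \eqref{eq:covshift}.

\item \emph{Mean.} Apply $|e^y-1-y|\le|y|^2$, valid for $\operatorname{Re}y\le0$, to the exponential factor in $\phi_{\Sigma,b}$. In \eqref{eq:inversion}, the linear term contributes $-p_0\ell(b\otimes b^*)$. By \eqref{eq:decay}, the remainder contributes $O(\|b\|^4)$. This proves \eqref{eq:meanshift}.\qedhere
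\end{enumerate}
\end{proof}

\section{Scalar Gaussian approximation}\label{app:clt}

\paragraph{Overview.} Let $\psi$ be the characteristic function of $Q=\|W\|^2-L$, and let $\phi=\phi_{\Sigma,b}$. At low frequencies we compare $\psi$ with $\phi$ by replacing one summand at a time. At high frequencies we show that both are negligible. Below, $g_1,\dots,g_n$ are independent standard normals, independent of the noise.

\begin{lemma}[Low frequencies]\label{lem:low}
For every $t\in\R$,
\[
|\psi(t)-\phi(t)|\lesssim d^5|t|(1+|t|)^5\big(N^{-1}+\|b\|N^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
On $V\times\R$, define
\[
\Phi(x,y)=e^{\ii t(\|x\|^2-y)},\qquad\zeta_i=\big(\ep_ia_i,\ \ell_i(\ep_i^2-\sigma_i^2)\big),\qquad\zeta_i'=(\sigma_ig_ia_i,\ 0).
\]
The derivatives of $\Phi$ of orders one through six have norm $O\{|t|(1+|t|)^5(1+\|x\|)^6\}$. We will expand at random points whose first coordinate is $x=b+\sum_jz_ja_j$, where each $z_j$ is $\ep_j$, $\sigma_jg_j$, or $0$. By \eqref{eq:moments}, these satisfy $\E(1+\|x\|)^6\lesssim d^3$. Put $K=d^3|t|(1+|t|)^5$. For an independent increment $\zeta_i$ or $\zeta_i'$, a Taylor remainder of order $l\le6$ then has expected modulus $O(K\|a_i\|^l)$.
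\begin{enumerate}
\item \emph{Replacement.} With $U_i=(b,0)+\sum_{j<i}\zeta_j'+\sum_{j>i}\zeta_j$, telescoping gives
\[
\psi(t)-\phi(t)=\sum_i\E\{\Phi(U_i+\zeta_i)-\Phi(U_i+\zeta_i')\}.
\]
Expand through third order at $U_i$. Both increments are centered, their first coordinates have the same covariance, and the second coordinate of $\zeta_i$ is $O(\|a_i\|^2)$. The $i$th summand is therefore $\E\Psi_i(U_i)+O(K\|a_i\|^4)$, where
\[
\Psi_i=\E(\ep_i^3)\Big(\frac16\partial_{a_i}^3\Phi+\ell_i\,\partial_y\partial_{a_i}\Phi\Big)
\]
and $\partial_{a_i}$ differentiates in $x$ along $a_i$.

\item \emph{Parity.} Since $\Phi$ is even in $x$, the function $\Psi_i$ is odd in $x$. Hence $\E\Psi_i(\sum_j\zeta_j')=0$. Derivatives of $\Psi_i$ up to order three obey the bound for those of $\Phi$, multiplied by $\|a_i\|^3$.

Replace the remaining $\zeta_j$ in $U_i$ by $\zeta_j'$, one at a time. Their means agree and their second moments differ by $O(\|a_j\|^3)$. An expansion through second order shows that each replacement changes $\E\Psi_i$ by $O(K\|a_i\|^3\|a_j\|^3)$. Finally, add $\zeta_i'-(b,0)$, which changes it by $O\{K\|a_i\|^3(\|a_i\|+\|b\|)\}$. The argument is now $\sum_j\zeta_j'$, so \eqref{eq:sums} gives
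\[
|\E\Psi_i(U_i)|\lesssim K\|a_i\|^3(d/\sqrt N+\|b\|).
\]
Sum over $i$ and use \eqref{eq:sums} again.\qedhere
\end{enumerate}
\end{proof}

Lemma~\ref{lem:low} and \eqref{eq:esseen} with $t_0=N^{1/14}$ already give Proposition~\ref{prop:clt} with error $\Ot(N^{-1/14})$. That is enough for nominal coverage at a polynomial rate. The next lemma serves only to reach the full range $\xi<\xi_0$.

\begin{lemma}[High frequencies]\label{lem:high}
For fixed $\eta,p>0$, we have $|\psi(t)|=O(n^{-p})$ uniformly over $n^{2\eta}\le|t|\le Nn^{-2\eta}$.
\end{lemma}

\begin{proof}
We isolate the interaction between two small groups of observations.
\begin{enumerate}
\item \emph{Two groups.} Let $\omega=n^\eta/|t|$, so that $n^{3\eta}/N\le\omega\le n^{-\eta}$. Assign each index independently to $J_1$, to $J_2$, or to neither, with probabilities $\omega$, $\omega$, and $1-2\omega$. Put $\Sigma_l=\sum_{i\in J_l}\sigma_i^2P_i$. By \eqref{eq:sums}, the mean of $\sum_{l=1}^2\|\Sigma_l-\omega\Sigma\|_+^2$ is $O(\omega d/N)=o(\omega^2)$. Fix an assignment for which this sum is at most its mean. Then
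\begin{equation}\label{eq:groups}
\tr\Sigma_l\lesssim\omega d,\qquad\big\|\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}-\omega^2\Sigma^2\big\|_{\op}=o(\omega^2).
\end{equation}
For the second claim, compare both operators with $\Sigma_1^2$.

Let $S_l=\sum_{i\in J_l}\ep_ia_i$ and $\psi_l(y)=\E e^{\ii\bk{y}{S_l}}$. Taylor's theorem gives $|\E e^{\ii u\ep_i}|\le1-\sigma_i^2u^2/3$ for $|u|\le1/\bar\sigma$. Multiplying over $i\in J_l$ and weakening the constant,
\begin{equation}\label{eq:local}
|\psi_l(y)|\le\exp(-\bk{y}{\Sigma_ly}/8)\qquad\text{if }\|y\|\le\sqrt N/(\kappa\bar\sigma).
\end{equation}

\item \emph{Symmetrization.} Given the noise outside $J_1\cup J_2$, we can write $Q=2\bk{S_1}{S_2}+Q_1+Q_2$, where $Q_l$ depends only on the noise in $J_l$. Let $\E_l$ average over that noise. Let $\tilde S=S_2-S_2'$, where $S_2'$ is an independent copy of $S_2$. Then
\[
|\E_1\E_2e^{\ii tQ}|^2\le\E_1\big|\E_2e^{\ii t(2\bk{S_1}{S_2}+Q_2)}\big|^2\le\E|\psi_1(2t\tilde S)|.
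\]
The first step is the Cauchy--Schwarz inequality. For the second, expand the square using the independent copy and apply $\E_1$ first. The right side does not involve the conditioning, so it also bounds $|\psi(t)|^2$.

\item \emph{Decay.} Let $Z_1=\sum_{i\in J_1}\sigma_ig_ia_i$, which is $\mathcal N(0,\Sigma_1)$ and independent of $\tilde S$. By \eqref{eq:moments} and \eqref{eq:groups}, both $\|t\tilde S\|$ and $\|tZ_1\|$ are $\Ot(|t|\sqrt\omega)$. Since $|t|\sqrt\omega\le n^{-\eta/2}\sqrt N$, the bound \eqref{eq:local} applies to $2t\tilde S$ and $tZ_1$ w.o.p. Up to additive errors $O(n^{-2p})$, therefore,
\begin{align*}
|\psi(t)|^2&\le\E\exp\big(-t^2\bk{\tilde S}{\Sigma_1\tilde S}/2\big)=\E e^{\ii t\bk{Z_1}{\tilde S}}=\E|\psi_2(tZ_1)|^2\\
&\le\E\exp\big(-t^2\bk{Z_1}{\Sigma_2Z_1}/4\big)=\det\big(I+t^2\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}/2\big)^{-1/2}.
\end{align*}
By \eqref{eq:groups} and Proposition~\ref{prop:design}(ii), the last expression is at most $(1+ct^2\omega^2)^{-m/2}=(1+cn^{2\eta})^{-m/2}$. This is $O(n^{-2p})$, because $m\to\infty$.\qedhere
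\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
Fix $\eta\in(0,\xi_0/4)$ and apply \eqref{eq:esseen} with $t_0=Nn^{-2\eta}$. The density of $F_{\Sigma,b}$ is bounded by Proposition~\ref{prop:gauss}. Use Lemma~\ref{lem:low} for $|t|\le n^{2\eta}$, and use Lemma~\ref{lem:high} and \eqref{eq:decay} for the remaining frequencies. We obtain
\[
\sup_x|\PP(Q\le x)-F_{\Sigma,b}(x)|\lesssim d^5n^{12\eta}\big(N^{-1}+\|b\|N^{-1/2}\big)+n^{2\eta}/N.
\]
Since $d=\Ot(1)$ and $\eta$ is arbitrarily small, the claim follows.
\end{proof}

\end{document}
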